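\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\soft}{\mathrm{soft}}

\title{The Memory Required for One-Pass Inference on All Coefficients of a Sparse Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

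\begin{abstract}
Stochastic gradient methods estimate an $s$-sparse regression vector in $\R^d$ in one pass over $n$ observations, with memory linear in $d$. Chen, Lee, Tong and Zhang added a confidence interval for every coefficient, at the cost of running $d$ auxiliary regressions and storing the design. We determine how much memory this task needs. Suppose that $d\ge n^{10}$, that $s\le\sqrt n/\mathrm{polylog}(d)$, and that the unknown inverse covariance of the design is well conditioned and has $s$-sparse rows of polylogarithmic $\ell_1$-norm. Then, up to logarithmic factors,
\[
d\cdot\max\bigl\{1,\ \sqrt{s^5/n},\ s^4/n\bigr\}
\]
bits are necessary and sufficient for valid intervals of length $O(n^{-1/2})$. Thus inference on all coefficients needs no more memory than estimation up to $s=n^{1/5}$, whereas near $s=\sqrt n$ it needs as much memory as the whole data set. The upper bound is attained by a debiased stochastic gradient method with the same limiting variance as the offline debiased Lasso. The lower bound holds for all one-pass algorithms, whatever their running time. We also give a one-pass method for arbitrary well-conditioned designs, whose memory is nearly linear up to $s=n^{1/6}$.
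\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is attractive for large data sets because it reads each observation once and keeps little more than its current iterate. Chen, Lee, Tong and Zhang \cite{CLTZ} asked whether the uncertainty in each coordinate of the solution can be quantified with similar economy. In fixed dimension their batch-means estimator does so with $O(d)$ stored numbers.

They also considered the high-dimensional linear model
\begin{equation}\label{eq:model}
b_t=a_t^\top x^*+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $x^*\in\R^d$ is $s$-sparse and $d\gg n$. Estimation still takes only $O(d)$ numbers \cite{ANW}. Confidence intervals, however, require a bias correction that involves the inverse $\Omega$ of the design covariance. The algorithm of \cite{CLTZ} estimates $\Omega$ by $d$ stochastic nodewise regressions, and retains the $n\times d$ design matrix for the correction. Later work reduced the memory to $O(d)$ for one coefficient that is named before the data arrive \cite{Han1,Han2}. When the purpose of the analysis is to find out which coefficients matter, none can be named in advance, and these methods take $O(d^2)$ memory. It has remained unclear whether the gap between estimation and inference is a defect of the algorithms or a property of the problem.

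We show that the number of bits needed for root-$n$ intervals for all coefficients is, up to logarithmic factors, $d\,m^*$, where
\begin{equation}\label{eq:mstar}
m^*=\max\Bigl\{1,\sqrt{\frac{s^5}{n}},\frac{s^4}{n}\Bigr\}
=\begin{cases}
1,& s\le n^{1/5},\\
\sqrt{s^5/n},& n^{1/5}\le s\le n^{1/3},\\
s^4/n,& n^{1/3}\le s\le n^{1/2}.
\end{cases}
\end{equation}
Corollary \ref{cor:main} is the precise statement. It uses the model of \cite{CLTZ}, together with a polylogarithmic bound on the $\ell_1$-norms of the rows of $\Omega$. That bound restricts only our upper bound. Formula \eqref{eq:mstar} has three consequences.
\begin{enumerate}
\item Up to $s=n^{1/5}$, nearly linear memory gives all $d$ intervals, with the same asymptotic length as the offline debiased Lasso. Beyond this point no algorithm with nearly linear memory attains even the rate $n^{-1/2}$.
\item The memory is not governed by the $sd$ numbers that describe $\Omega$. It is smaller than that for $s\ll n^{1/3}$ and larger for $s\gg n^{1/3}$.
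\item At the edge $s\approx\sqrt n$ of the range considered in \cite{CLTZ}, it equals $nd$. There, storing the design is optimal.
\end{enumerate}

Our algorithm never holds an estimate of $\Omega$. It first averages the stochastic gradient at a pilot estimate. It then applies $\Omega$ to this one vector, by learning columns of $\Omega$ in groups and discarding them. Every column is learned coarsely, and only a random few are learned accurately.

For the lower bound, we hide many small coefficients on covariates that are weakly correlated with the $j$-th one. An algorithm cannot debias coordinate $j$ unless it finds one of these correlations. We prove that this requires holding much information about both covariates at the same time, which a small memory can do for only a few pairs.

\subsection{Some related works}

The debiased Lasso is due to \cite{ZZ,vdG,JM}. Online versions for a prespecified coefficient are given in \cite{Han1,Han2}, and \cite[Table 1]{Han2} compares the storage of earlier methods. Other streaming methods, such as \cite{CaoWang}, maintain cumulative covariance matrices. In fixed dimension, the batch-means approach has been developed in \cite{ZCW,WZLW}. We know of no earlier method that gives root-$n$ intervals for all coefficients with less than order $\min\{nd,d^2\}$ memory, and of no superlinear lower bound for this problem.

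Several parts of our algorithm have precedents. Lee et al.\ \cite{LLST} divide the rows of $\Omega$ among machines and apply them to a common gradient. Converting a small residual into entrywise accuracy through the $\ell_1$-norms of $\Omega$ is the idea of CLIME \cite{CLL}. Random telescoping over accuracies is multilevel Monte Carlo \cite{Giles,RG}, used for stochastic gradients in \cite{Asi}. Dagan and Shamir \cite{DS} remark that a buffer of $\tO(\rho^{-2})$ observations reveals correlations of size $\rho$.

Steinhardt and Duchi \cite{SD} prove memory lower bounds for sparse estimation, which apply below linear memory. Dagan and Shamir \cite{DS} prove a tight tradeoff for finding a correlated Gaussian pair when the correlation is below about $d^{-3}$. We need correlations near $1/s$, which are far larger, and we need $s$ of them to be hidden simultaneously. Recent bounds for planted structures \cite{GHPS} and for non-Gaussian component analysis \cite{PGVSV} concern different alternatives. Our proof borrows the truncation of likelihoods along a computation from \cite{Raz,GRT,PGVSV}. Its accounting of the information that a state retains about earlier observations is in the spirit of \cite{BGW}. Hiding coefficients behind weak correlations is the mechanism of the offline lower bounds in \cite{RSZZ,CG}. In our range of sparsity the correlations are detectable offline, and only the memory constraint hides them.

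\subsection{Notations and organization of the paper}

Limits are taken as $n\to\infty$, with $d\ge n$ and $s$ depending on $n$. We put $\ell=\log d$. The letter $C$ denotes constants that depend only on the constants in our assumptions, and $\tO$ hides a factor $C\ell^C$. We write $\|X\|$ for the operator norm, $e_j$ for a basis vector, and $\one_K$ for the indicator vector of a set $K$. The map $\soft_\lambda$ applies $u\mapsto\mathrm{sign}(u)(|u|-\lambda)_+$ to each coordinate. A word is a block of $O(\ell)$ bits.

Section \ref{sec:back} describes the computational model and recalls debiasing. Section \ref{sec:assume} gives the assumptions and error bounds for two stochastic gradient recursions. Section \ref{sec:upper} constructs the intervals, Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Background}\label{sec:back}

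A \emph{one-pass algorithm with $S$ bits} maintains a state
\[
M_t=\Psi_t(M_{t-1},a_t,b_t)\in\{0,1\}^S,
\]
and computes intervals $\CI_1,\dots,\CI_d$ from $M_n$. It knows $n$, $d$, $s$ and the constants in the assumptions. In the lower bounds the maps $\Psi_t$ are arbitrary measurable functions, and all maps may use a random seed that is not charged to memory. In the upper bounds we count all working space.

Fix $q\in(0,1/2)$. The intervals are \emph{honest} over a class $\cP$ if
\[
\liminf_{n\to\infty}\ \inf_{P\in\cP}\ \min_j P(x_j^*\in\CI_j)\ge1-q.
\]
They are \emph{root-$n$} if $\inf_{P\in\cP}\min_jP(|\CI_j|\le c/\sqrt n)\to1$ for some constant $c$. We ask only for marginal coverage.

Let $A=\E aa^\top$ and $\Omega=A^{-1}$. Given a pilot estimate $\hat x$ with error $\delta=x^*-\hat x$, average the negative stochastic gradient over $n_1$ fresh observations:
\begin{equation}\label{eq:G}
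G=\frac1{n_1}\sum_ta_t(b_t-a_t^\top\hat x)
=A\delta+\frac1{n_1}\sum_ta_t\varepsilon_t+\frac1{n_1}\sum_t(a_ta_t^\top-A)\delta .
\end{equation}
Suppose that $n_1/n\to1$ and $\|\delta\|_2=o(1)$. Let $\omega$ be independent of these observations, with $1/C\le\omega^\top A\omega\le C$. Under Assumption \ref{as:basic} below,
\begin{equation}\label{eq:clt}
\sqrt n\,\omega^\top(G-A\delta)\big/\sqrt{\omega^\top A\omega}\ \Rightarrow\ N(0,1)
\end{equation}
uniformly. Indeed, the Berry--Esseen theorem applies to the first sum in \eqref{eq:G}, and the second contributes mean zero and variance $O(\|\delta\|_2^2)$. Taking $\omega=\Omega e_j$ shows that coordinate $j$ of $\hat x+\Omega G$ is asymptotically $N(x_j^*,\Omega_{jj}/n)$. Both $\hat x$ and $G$ fit in $O(d)$ words, so the whole difficulty is the product $\Omega G$.

\section{Assumptions and Error Bounds}\label{sec:assume}

Fix a constant $C_0\ge2$.

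\begin{assumption}[The class $\cP(s)$]\label{as:basic}
The observations in \eqref{eq:model} are i.i.d. The covariate $a$ is centered and sub-Gaussian with variance proxy $C_0$, and the eigenvalues of $A$ lie in $[1/C_0,C_0]$. The noise is $N(0,1)$ and independent of $a$. Moreover, $\|x^*\|_0\le s$ and $\|x^*\|_1\le C_0$.
\end{assumption}

\begin{assumption}[The class $\cP(s,\kappa)$]\label{as:sparse}
Assumption \ref{as:basic} holds, and each row of $\Omega$ has at most $s$ nonzero entries and $\ell_1$-norm at most $\kappa$.
\end{assumption}

Up to the choice of constants, $\cP(s,\infty)$ is the class of \cite[Section 5]{CLTZ}, where the noise level is also known.

We use the step size $\eta=1/C_0$, so that $\|I-\eta A\|\le\gamma:=1-C_0^{-2}$. Fix $J=O(\ell)$ with $\gamma^{J-1}\le d^{-2}$. For a tolerance $\tau\in[1/d,1]$, let $T(\tau)=\lceil C\ell/\tau^2\rceil$. By Bernstein's inequality, if $\|v\|_2$ is bounded by a constant, then any one coordinate of an average of $T(\tau)$ copies of $aa^\top v$, or of $a(a^\top v+\varepsilon)$, is within $\tau$ of its mean with probability at least $1-d^{-6}$.

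The pilot is mini-batch proximal SGD.

\begin{lemma}[Pilot estimate]\label{lem:pilot}
Let Assumption \ref{as:basic} hold, let $\tau=\ell^2/\sqrt n$, and suppose that $\tau\sqrt s\le1$. Starting from zero, apply
\[
x\leftarrow\soft_{2\eta\tau}\Bigl(x+\frac{\eta}{T(\tau)}\sum_ta_t(b_t-a_t^\top x)\Bigr)
\]
$J$ times, each time with $T(\tau)$ fresh observations. This takes $O(n/\ell^2)$ observations and $O(d)$ words. With probability $1-O(d^{-4})$, the output $\hat x$ satisfies
\[
\|\delta\|_2\le C\ell^2\sqrt{s/n},\qquad \|\delta\|_1\le C\ell^2s/\sqrt n .
\]
\end{lemma}

The second recursion replaces nodewise regression. It approximates the column $\Omega e_k$ for a \emph{target} index $k$. Starting from $\omega^0=0$, put
\begin{equation}\label{eq:node}
\omega^{i+1}=\omega^i+\eta\,\soft_{(2i+2)\tau}(\hat r^i),\qquad i=0,\dots,J-1,
\end{equation}
where $\hat r^i$ estimates the residual $r^i=e_k-A\omega^i$.

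We obtain $\hat r^i$ for many targets at once, as follows. Divide the $d$ coordinates into blocks of size at most $h$. For each block, read $T=T(\tau)$ fresh observations. From each observation store only the entries of $a_t$ in that block and, for each target, the scalar $a_t^\top\omega^i$. From this buffer compute the entries of $e_k-T^{-1}\sum_ta_t(a_t^\top\omega^i)$ in the block one at a time, and keep only those that survive thresholding.

\begin{lemma}[Columns of $\Omega$]\label{lem:node}
Under Assumption \ref{as:basic}, with probability $1-O(d^{-4})$ for each target,
\[
\|e_k-A\omega^J\|_\infty\le(2J+2)\tau,\qquad\|\omega^J\|_2\le C_0 .
\]
On these events, $h'$ targets together take $JT\lceil d/h\rceil$ observations and $O(d+(h+h')T)$ words. The output for a target does not depend on which other targets are processed with it.
\end{lemma}

\section{Debiased Estimators with Limited Memory}\label{sec:upper}

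Both estimators begin by computing $\hat x$ as in Lemma \ref{lem:pilot}, and then $G$ from the next $n_1=n-2\lceil n/\ell\rceil$ observations. At least $n/\ell$ observations remain for approximating $\Omega G$. A parameter $m\ge1$ controls the memory per coordinate. If the observations or the memory run out, the output is arbitrary. The proofs show that this has probability $o(1)$.

\subsection{Row estimator}

Take $\tau=1/(s\ell^4)$ and $h=\lfloor md/T(\tau)\rfloor$. Run \eqref{eq:node} for all $d$ targets, $h$ at a time. When the output $\omega_j$ for target $j$ is ready, record $\tilde x_j=\hat x_j+\omega_j^\top G$. Also record the average $\tilde v_j$ of $(a^\top\omega_j)^2$ over one further batch of size $T(\tau)$, shared by the $h$ targets. Then discard $\omega_j$.

\begin{theorem}[Arbitrary well-conditioned designs]\label{thm:row}
There is a constant $C_1$ such that the following holds for $s\le\sqrt n/\ell^{C_1}$ and $m=\ell^{C_1}\max\{1,s^3/\sqrt n\}$. The row estimator uses one pass and $\tO(md)$ bits. Uniformly over $\cP(s)$ and $j$,
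\[
\sqrt{n/\tilde v_j}\,(\tilde x_j-x_j^*)\Rightarrow N(0,1),
\]
and $\tilde v_j\le C$ with probability tending to one.
\end{theorem}

\subsection{Multilevel column estimator}

Under Assumption \ref{as:sparse} we can do better, by writing $\Omega G=\sum_kG_k\Omega e_k$ and sampling the terms. For $l=0,\dots,\bar l$, define
\[
\epsilon_l=\frac{2^{-l}}{\ell^2\sqrt s},\qquad
\tau_l=\frac{\epsilon_l}{(2J+2)\kappa},\qquad
h_l=\Bigl\lfloor\frac{md}{T(\tau_l)}\Bigr\rfloor,\qquad
p_{lk}=\min\{1,4^{-l}(1+nG_k^2)\},
\]
where $\bar l$ is the first level with $\epsilon_{\bar l}\le1/(s\ell^3)$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute $\hat x$ and $G$.
\item For each $l$, divide $\{1,\dots,d\}$ greedily into consecutive groups with $\sum_kp_{lk}\le h_l$ in each group. Assign each group its own stretch of $JT(\tau_l)\lceil d/h_l\rceil$ observations.
\item Draw independent uniform variables $U_1,\dots,U_d$ on $[0,1]$. Put $c_{lk}=\one\{U_k\le p_{lk}\}/p_{lk}$ and $c_{\bar l+1,k}=0$.
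\item For each level and group, run \eqref{eq:node} with tolerance $\tau_l$ and block size $h_l$, for the targets $k$ in the group with $U_k\le p_{lk}$. In each output set the entries of magnitude at most $\epsilon_l$ to zero, and call the result $\omega_{lk}$. Add its contribution to
\begin{equation}\label{eq:est}
\hat x^d=\hat x+\sum_{k=1}^dG_k\sum_{l=0}^{\bar l}(c_{lk}-c_{l+1,k})\,\omega_{lk},
\end{equation}
and discard it. At level $0$, where every $k$ is a target, also record $\hat v_k=(\omega_{0k})_k$.
\item Output $\CI_j=\hat x^d_j\pm z_{q/2}\sqrt{\hat v_j/n}$, where $z_{q/2}$ is the upper $q/2$ normal quantile.
\end{enumerate}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\kappa\le\ell^{c_0}$ for a constant $c_0$. There is a constant $C_1$ such that the following holds for $s\le\sqrt n/\ell^{C_1}$ and $m=\ell^{C_1}m^*$. Algorithm 1 uses one pass, $\tO(dm^*)$ bits and $\tO(sd^2+ndm^*)$ operations. Uniformly over $\cP(s,\kappa)$ and $j$,
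\[
\sqrt{n/\Omega_{jj}}\,(\hat x^d_j-x_j^*)\Rightarrow N(0,1),\qquad \hat v_j/\Omega_{jj}\to1\ \text{in probability}.
\]
\end{theorem}

The intervals therefore have asymptotically exact coverage, and the same asymptotic length as those of the offline debiased Lasso \cite{vdG}.

\subsection{Intuition behind the construction}

Ignore logarithms. The bias is a sum of $s$ terms, so entries of $\Omega$ matter down to size $1/s$. Seeing such an entry takes $s^2$ observations, and a buffer of that length can hold $h=md/s^2$ variables. One sweep through all coordinates therefore takes $s^2\cdot d/h=s^4/m$ observations, and serves $h$ targets.

The row estimator needs $d$ accurate targets, hence $s^6/m^2$ observations. In the column estimator, a sum of $s$ terms of size $1/(s\sqrt n)$ can be estimated to within $1/\sqrt n$ from a $1/s$ fraction of its terms. Only $d/s$ accurate targets are needed, which is $\max\{1,s/m\}$ sweeps. The resulting condition $n\ge\max\{s^4/m,s^5/m^2\}$ is \eqref{eq:mstar}.

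\section{Lower Bounds on Memory}\label{sec:lower}

Let $P_0$ be the model with $a\sim N(0,I)$ and $x^*=0$.

\begin{theorem}[Lower bound]\label{thm:lower}
\textup{(a)} No one-pass algorithm with $o(d)$ bits gives honest root-$n$ intervals over $\cP(1,1)$.

\textup{(b)} There is an absolute constant $C_2$ with the following property. Let $d\ge n^{10}$ and $2\le s\le\sqrt n$, and let $m,\lambda\ge1$ satisfy
\[
m\,\lambda^{12}\,\ell^{C_2}\le m^*.
\]
If a one-pass algorithm with $md$ bits is honest over the Gaussian members of $\cP(s,3\lambda)$, then
\[
\max_jP_0\Bigl(|\CI_j|\ge\frac{\lambda}{20\sqrt{n\ell}}\Bigr)\ge1-2q-o(1).
\]
\end{theorem}

In the class $\cP(s,\infty)$ we may take $\lambda=(m^*/m\ell^{C_2})^{1/12}$. A polynomial shortage of memory then makes the intervals polynomially longer than $n^{-1/2}$. Combining the two bounds gives our main result.

\begin{corollary}[Memory required for inference]\label{cor:main}
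Let $\kappa=\ell^{c_0}$ with $c_0\ge1$. There is a constant $C$ such that, for $d\ge n^{10}$ and $s\le\sqrt n/\ell^C$, honest root-$n$ intervals over $\cP(s,\kappa)$ can be computed in one pass with $dm^*\ell^C$ bits, and cannot be computed in one pass with $dm^*/\ell^C$ bits.
\end{corollary}

\subsection{The hidden star problem}

Part (b) rests on a testing problem that has no response variable. An observation $w=(y,z)$ has $p$ \emph{center} coordinates $y_j$, and \emph{leaf} coordinates $z_k$ divided into groups $\cG_1,\dots,\cG_s$ of size $g$. We assume $d/3\le p\le d$ and $d/5\le sg\le d$. Under the null hypothesis, again denoted $P_0$, the vector $w$ is standard Gaussian. An alternative is given by a center $j$ and leaves $K=(k_1,\dots,k_s)\in\cG_1\times\dots\times\cG_s$:
\[
P_{jK}=N(0,\Sigma_{jK}),\qquad\Sigma_{jK}=I+\rho(e_j\one_K^\top+\one_Ke_j^\top).
\]
Put $\theta=s\rho^2$. This is the squared correlation between $y_j$ and $V_K=s^{-1/2}\sum_{k\in K}z_k$. For an algorithm that reads $n$ observations, let $\mu_0$ and $\mu_{jK}$ be the laws of its final state. The symbols $\E_j$ and $\E_K$ denote uniform averages.

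\begin{proposition}\label{prop:star}
Let $H=\ell^{C_H}$ for a sufficiently large absolute constant $C_H$. Let $d\ge n^{10}$, $s\le\sqrt n$, $\rho\ge1/s$ and $m\ge1$. Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(i)}] $Hm\theta\le1$ and $H^2nsm^2\theta^6\le1$;
\item[\textup{(ii)}] $H^2n(m+s)\theta^2\rho^2\le1$.
\end{enumerate}
Then $\E_j\TV(\mu_0,\E_K\mu_{jK})\to0$, uniformly over deterministic one-pass algorithms with $md$ bits.
\end{proposition}

The average over $j$ is outside the distance. Thus the star remains hidden even if its center is announced at the end of the stream.

\subsection{Intuition behind the proof}

Take $\rho\approx1/s$. Call a coordinate heavy if the state holds about $\rho^{-2}$ bits on its past values. At most a fraction $m\rho^2$ of the coordinates are heavy at one time. Lemma \ref{lem:summary} shows that, apart from a negligible set of pairs, a state carries evidence about a pair only if both of its coordinates are heavy. Evidence also takes about $\rho^{-2}$ observations to build up, so the algorithm has $n\rho^2$ attempts.

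In one attempt, the center and some leaf are both heavy with probability $s(m\rho^2)^2$. Over all attempts this gives $nm^2/s^5$, which is case (i). The center alone is heavy with probability $m\rho^2$. Over all attempts this gives $nm/s^4$, which is case (ii).

The two cases need different proofs. In case (i), the likelihood ratio of the state can be kept bounded for each individual star. In case (ii), it can be exponentially large, and we instead compare stars that differ in one leaf.

\section{Conclusions and Future Works}\label{sec:concl}

One-pass inference on all coefficients of a sparse linear model has three regimes of memory, separated by $s=n^{1/5}$ and $s=n^{1/3}$. In the first, it is as economical in memory as estimation. In the other two, it provably is not.

Without the $\ell_1$ condition on $\Omega$ our bounds do not match everywhere. For $\cP(s,\infty)$ and $\cP(s)$ they place the memory between $dm^*$ and $d\max\{1,s^3/\sqrt n\}$. These agree for $s\le n^{1/6}$ and for $s\approx\sqrt n$. We have not optimized the condition $d\ge n^{10}$, the exponent $12$ in Theorem \ref{thm:lower}, or the powers of $\log d$, which are large. The optimal interval length for each memory budget, the effect of additional passes, and generalized linear models remain open.

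\appendix

\section{Proofs for Sections \ref{sec:assume} and \ref{sec:upper}}

On the events used below, all stored numbers are bounded by a power of $d$. Rounding them to words perturbs each inequality by at most $d^{-10}$. This affects no conclusion, so we argue in exact arithmetic.

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $\delta=x^*-x$ be the error before a step, and $\delta^+$ the error after it. Put $u=-(I-\eta A)\delta$. On the event that the batch average is accurate to $\tau$, the argument of the threshold is within $\eta\tau$ of $x^*+u$ in every coordinate. On the support of $x^*$ we get $|\delta_k^+|\le|u_k|+3\eta\tau$. Off the support,
\[
|\delta_k^+|\le(|u_k|-\eta\tau)_+\le\min\{|u_k|,u_k^2/(4\eta\tau)\}.
\]
Therefore
\[
\|\delta^+\|_2\le\gamma\|\delta\|_2+3\eta\tau\sqrt s,\qquad
\|\delta^+\|_1\le\sqrt s\,\|\delta^+\|_2+\|\delta\|_2^2/(4\eta\tau).
\]
The first inequality keeps the errors bounded, so Bernstein's inequality applies at every step. It also gives $\|\delta\|_2\le C\tau\sqrt s$ after steps $J-1$ and $J$. The second then gives the $\ell_1$ bound.
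\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:node}]
Put $\lambda_i=(2i+1)\tau$ and $u^i=\soft_{\lambda_i+\tau}(\hat r^i)$. Let $E_i=\|\soft_{\lambda_i}(r^i)\|_2$, the Euclidean distance from $r^i$ to the cube $[-\lambda_i,\lambda_i]^d$. If $\|\hat r^i-r^i\|_\infty\le\tau$, then $|u^i|\le|\soft_{\lambda_i}(r^i)|$ coordinatewise, and $\|r^i-u^i\|_\infty\le\lambda_{i+1}$. Since
\[
r^{i+1}=(r^i-u^i)+(I-\eta A)u^i,
\]
we obtain $E_{i+1}\le\gamma\|u^i\|_2\le\gamma E_i$. As $E_0\le1$, we have $\|\omega^i\|_2\le\eta/(1-\gamma)=C_0$ throughout. This justifies Bernstein's inequality inductively, and gives $\|r^J\|_\infty\le\lambda_J+\gamma^J\le(2J+2)\tau$.

A nonzero entry of $u^i$ requires an entry of $r^i$ larger than $\tau$ in magnitude. Since $\|r^i\|_2\le C$, all the updates for one target have $O(J/\tau^2)=O(T)$ nonzero entries in total. The buffer holds $(h+h')T$ words. The other assertions follow from the construction.
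\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:row}]
Here $T=\tO(s^2)$. The last stage takes $O(JT\lceil d/h\rceil^2)=\tO(s^2+s^6/m^2)$ observations, which is at most $n/\ell$ if $C_1$ is large. Lemma \ref{lem:node} gives the memory bound. With $r_j=e_j-A\omega_j$,
\[
\tilde x_j-x_j^*=\omega_j^\top(G-A\delta)-r_j^\top\delta,\qquad
|r_j^\top\delta|\le\|r_j\|_\infty\|\delta\|_1\le\frac{C}{\ell\sqrt n}.
\]
The variance $v_j=\omega_j^\top A\omega_j$ is bounded above. It is bounded below because $1/2\le e_j^\top A\omega_j\le\sqrt{C_0v_j}$. Chebyshev's inequality gives $\tilde v_j-v_j\to0$ in probability. Now apply \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With probability $1-o(1)$, the conclusion of Lemma \ref{lem:pilot} holds and $\|G-A\delta\|_\infty\le C\sqrt{\ell/n}$. We work on this event.

\emph{Resources.} We have $\sum_kp_{lk}\le C4^{-l}d\ell$. Any two consecutive groups have total weight above $h_l$, so level $l$ has at most $1+2\sum_kp_{lk}/h_l$ groups. Write $T_l=T(\tau_l)$, so that $T_l=\tO(4^ls)$, $T_l=\tO(s^2)$, and $\bar l=O(\ell)$. Level $l$ takes
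\[
\tO\Bigl(T_l\bigl(1+4^{-l}T_l/m\bigr)\bigl(1+T_l/m\bigr)\Bigr)=\tO\bigl(s^2+s^4/m+s^5/m^2\bigr)
\]
observations. The total is at most $n/\ell$ if $C_1$ is large. By Chernoff's bound, with probability $1-o(1)$ every group contains at most $C\ell h_l$ targets, and level $l$ contains $\tO(4^{-l}d)$ targets. Lemma \ref{lem:node} then bounds the memory. Filling the buffers takes $\tO(md)$ operations per observation. The residuals take $\tO(4^{-l}d\cdot dT_l)=\tO(sd^2)$ operations per level.

\emph{Accuracy.} For every $k$, sampled or not, define $\omega_{lk}$ as the output that the stretch assigned to its group would produce. The stretches do not depend on $U=(U_k)$, so the data and all the $\omega_{lk}$ are independent of $U$. With probability $1-o(1)$, Lemma \ref{lem:node} holds for all $l$ and $k$. Before its small entries are removed, an output $\omega$ then satisfies
\[
\|\omega-\Omega e_k\|_\infty\le\kappa\|e_k-A\omega\|_\infty\le\epsilon_l .
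\]
Hence $\omega_{lk}$ vanishes off the support of $\Omega e_k$, and $\|\omega_{lk}-\Omega e_k\|_\infty\le2\epsilon_l$. By the symmetry of $\Omega$, only the at most $s$ indices in $N_j=\{k:\Omega_{jk}\ne0\}$ contribute to coordinate $j$ of \eqref{eq:est}.

With $\omega_{-1,k}=0$, the inner sum in \eqref{eq:est} equals $\sum_lc_{lk}(\omega_{lk}-\omega_{l-1,k})$. Its mean over $U$ is $\omega_{\bar lk}$. Thus
\[
|\E_U\hat x_j^d-(\hat x+\Omega G)_j|\le2\epsilon_{\bar l}\sum_{k\in N_j}|G_k|
\le C\epsilon_{\bar l}\bigl(s\sqrt{\ell/n}+\sqrt s\,\|\delta\|_2\bigr)\le\frac C{\ell\sqrt n}.
\]
The term with $l=0$ does not depend on $U$. For $l\ge1$, the variance over $U$ of the contribution of level $l$ is at most
\[
\sum_{k\in N_j}(6\epsilon_l)^2G_k^2\bigl(p_{lk}^{-1}-1\bigr)\le\frac{36\,s\,\epsilon_l^2\,4^l}n=\frac{36}{\ell^4n}.
\]
Adding the standard deviations of the $O(\ell)$ levels gives $\hat x_j^d=(\hat x+\Omega G)_j+O_p(1/(\ell\sqrt n))$. The limit law follows from \eqref{eq:clt}. Finally, $|\hat v_j-\Omega_{jj}|\le2\epsilon_0$.
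\end{proof}

\section{Proof of Proposition \ref{prop:star}}

In this section constants are absolute, and $\tO$ never hides $H$. Since $\rho\ge1/s$, we have $\theta\ge\rho\ge1/s\ge n^{-1/2}$. Either condition implies $H\theta^2\le1$, so $\theta\to0$. Divide the stream into $R$ consecutive \emph{windows} of length $T$, the last possibly shorter, where
\begin{equation}\label{eq:window}
T=\Bigl\lfloor\frac1{H\theta^2}\Bigr\rfloor\in[1,n],\qquad R=\Bigl\lceil\frac nT\Bigr\rceil\le4Hn\theta^2,\qquad T\rho^2\le\frac1H .
\end{equation}
We use Mehler's formula: a pair of standard Gaussians with correlation $\varrho$ has density $\sum_{r\ge0}\varrho^r\mathrm{He}_r(u)\mathrm{He}_r(v)$ with respect to an independent pair. Here $\mathrm{He}_r$ are the orthonormal Hermite polynomials.

\subsection{A technical lemma}

Let $w_t=(y_t,z_t)$ be i.i.d.\ standard Gaussian, and let $\F_t=\sigma(w_1,\dots,w_t)$. Fix an interval $\mathcal T$ of at most $n$ times. Let $M$ be any discrete random variable defined jointly with the data, and let $P(M)$ be the probability of its realized value. For a function $\phi$ of the leaves, which may also depend on $M$, define
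\[
v_t(\phi)=\E[\phi(z_t)\mid M,\F_{t-1},y_t],\qquad
[\phi]^2=\E\Bigl[\sum_{t\in\mathcal T}v_t(\phi)^2\Bigm|M\Bigr].
\]
For each value of $M$, the map $\phi\mapsto[\phi]$ is a Hilbert seminorm. It measures how much $M$ retains about the values of $\phi$. For functions of the centers, define $[\cdot]$ by exchanging $y$ and $z$. Call a family of functions \emph{$B$-regular} if, under the standard Gaussian law, they are independent, centered and sub-Gaussian with variance proxy $B^2$.

\begin{lemma}\label{lem:summary}
The following statements hold, as do those with centers and leaves exchanged.

\textup{(a)} If $(\phi_\alpha)$ is a $B$-regular family of functions of the leaves, then $\sum_\alpha[\phi_\alpha]^2\le2B^2\log(1/P(M))$.

\textup{(b)} Let $\psi_1,\dots,\psi_N$ be a $B$-regular family of functions of the centers, with $n\le N\le d$. Let $c_{t\alpha}$ be $\F_{t-1}$-measurable with $|c_{t\alpha}|\le4$. Suppose that $\E\phi(z_t)^4\le\Phi^4$ for all $t$. Then
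\[
\Bigl|\E\Bigl[\sum_{t\in\mathcal T}c_{t\alpha}\psi_\alpha(y_t)\phi(z_t)\Bigm|M\Bigr]\Bigr|\le CB\sqrt\ell\,[\phi]+\xi_\alpha,
\]
where the $\xi_\alpha\ge0$ are functions of $M$ with $\sum_{\alpha=1}^N\E\xi_\alpha^2\le CB^2\ell n^2\Phi^2$.
\end{lemma}

The point of (b) is that the total error does not grow with $N$.

\begin{proof}
(a) Let $\nu$ be a law for the leaves, and let $u_\alpha=\int\phi_\alpha\,d\nu$. The variational formula for relative entropy, with test function $B^{-2}\sum_\alpha u_\alpha\phi_\alpha$, gives $\sum_\alpha u_\alpha^2\le2B^2\KL(\nu\|N(0,I))$. Apply this to the law of $z_t$ given $(M,\F_{t-1},y_t)$. By the chain rule in the order $y_1,z_1,y_2,z_2,\dots$, the conditional expectation given $M$ of the sum of these divergences is at most $\KL(\mathrm{law}(w\mid M)\|\mathrm{law}(w))$. This is at most $\log(1/P(M))$.

(b) Let $Y$ be the matrix with rows $Y_\alpha=(c_{t\alpha}\psi_\alpha(y_t))_{t\in\mathcal T}$, and let $v=(v_t(\phi))_{t\in\mathcal T}$. Since $Y_{\alpha t}$ is determined by $(\F_{t-1},y_t)$, the conditional expectation in the statement equals $\E[\langle Y_\alpha,v\rangle\mid M]$.

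For fixed unit vectors $u$ and $u'$, successive conditioning shows that $u^\top Yu'$ is sub-Gaussian with variance proxy $16B^2$. Take a union bound over the at most $d^n$ sets of $n$ rows, and over $1/4$-nets, each of size at most $9^n$. With $\Gamma=CB\sqrt\ell$, we obtain an event $\mathcal E$ of probability at least $1-d^{-n}$ on which every submatrix with $n$ rows has operator norm at most $\Gamma\sqrt n$.

On $\mathcal E$, whatever the vector $v$, fewer than $n$ rows satisfy $|\langle Y_\alpha,v\rangle|>\Gamma\|v\|_2$. The squared inner products of those rows sum to at most $n\Gamma^2\|v\|_2^2$. Put
\[
\xi_\alpha=\E\bigl[(|\langle Y_\alpha,v\rangle|-\Gamma\|v\|_2)_+\mid M\bigr].
\]
The asserted inequality follows from $\E[\|v\|_2\mid M]\le[\phi]$. By Jensen's inequality, $\E\|v\|_2^4\le n^2\Phi^4$. Also $(\E\|Y\|_F^8)^{1/4}\le CB^2Nn$. Hence Jensen's and H\"older's inequalities give
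\[
\sum_\alpha\E\xi_\alpha^2\le n\Gamma^2\E\|v\|_2^2+\E\bigl[\one_{\mathcal E^c}\|Y\|_F^2\|v\|_2^2\bigr]
\le n^2\Gamma^2\Phi^2+Cd^{-n/4}B^2Nn^2\Phi^2.\qedhere
\]
\end{proof}

\subsection{Case (i)}

\paragraph{Capped likelihood ratios.}
All data in this subsection have the null law. Let $f=dP_{jK}/dP_0$. Define functions $L_t=L_t^{jK}$ of the state by $L_0=1$ and
\[
L_t^-=\E[L_{t-1}f(w_t)\mid M_t],\qquad
L_t=\begin{cases}\min\{L_t^-,2\}&\text{if $T$ divides $t$},\\ \min\{L_t^-,4\}&\text{otherwise}.\end{cases}
\]
Without the caps this recursion gives the likelihood ratio of $M_t$. Hence $0\le L_n\le d\mu_{jK}/d\mu_0$. Put $D_t=L_t^--L_t\ge0$ and
\[
X_{t_0,t}=\E\Bigl[\sum_{t_0<u\le t}L_{u-1}\bigl(f(w_u)-1\bigr)\Bigm|M_t\Bigr].
\]
For $u\le t$, the past $\F_u$ and the state $M_t$ are independent given $M_u$. So $\E[\E[Z\mid M_u]\mid M_t]=\E[Z\mid M_t]$ for $\F_u$-measurable $Z$. Unrolling the recursion gives
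\begin{equation}\label{eq:unroll}
L_t^-=\E[L_{t_0}\mid M_t]+X_{t_0,t}-\sum_{t_0<u<t}\E[D_u\mid M_t].
\end{equation}
Consequently,
\begin{equation}\label{eq:tv}
\TV(\mu_0,\E_K\mu_{jK})\le\E(1-\E_KL_n)_+\le\E|\E_KX_{0,n}|+\sum_{t=1}^n\E_K\E D_t .
\end{equation}

By Mehler's formula,
\begin{equation}\label{eq:mehler}
f-1=\rho\,y_j\sum_{k\in K}z_k+\sum_{r\ge2}\theta^{r/2}\mathrm{He}_r(y_j)\mathrm{He}_r(V_K).
\end{equation}
The ratios for $(j,K)$ and $(j,K')$ have covariance $\sum_{r\ge1}(\rho^2|K\cap K'|)^r$, which lies in $[0,2\rho^2|K\cap K'|]$. The mean of $|K\cap K'|$ is $s/g$. Orthogonality of martingale increments now gives $\E(\E_KX_{0,n})^2\le32n\theta/g=o(1)$. It remains to bound the mass removed by the caps.

\begin{lemma}\label{lem:tail}
Under \textup{(i)}, with $(j,K)$ uniform and independent of the data,
\[
\Pr(|X_{t_0,t}|>1)\le\tO(sm^2\theta^4)\,\one\{t-t_0>T\}+O(n^{-6}).
\]
\end{lemma}

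Granting the lemma, let $t_0$ be the largest multiple of $T$ below $t$. By \eqref{eq:unroll}, both $L_t^-\le2+X_{t_0,t}$ and $L_t^-\le1+X_{0,t}$ hold. Thus
\[
D_t\le(X_{t_0,t}-2)_++2\cdot\one\{T\text{ divides }t,\ X_{0,t}>1\}.
\]
Since $\E X_{t_0,t}^2\le32n\theta$, the first term has mean $O(n^{-5/2})$ by the Cauchy--Schwarz inequality. The second occurs at no more than $R$ times. Averaged over $j$, the sum in \eqref{eq:tv} is therefore at most
\[
O(n^{-3/2})+\tO(Rsm^2\theta^4)=O(n^{-3/2})+\tO(Hnsm^2\theta^6)=O(n^{-3/2})+\tO(1/H)=o(1).
\]
This proves case (i).

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Use the seminorms for $M=M_t$ and $\mathcal T=(t_0,t]$. Call an event \emph{negligible} if its probability is $O(n^{-6})$. As $d\ge n^{10}$, this includes events of probability $\tO(n^3/d)$. Outside an event of probability $2^{md}e^{-2md}$ we have $\log(1/P(M))\le2md$. We restrict attention to such states. By Lemma \ref{lem:summary}(a),
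\begin{equation}\label{eq:budget}
\E_j[y_j]^2\le Cm,\qquad g^{-1}\sum_k[z_k]^2\le Csm .
\end{equation}
Call a center or a leaf \emph{heavy} if its seminorm exceeds $1/(\rho\ell^3)$, and \emph{light} otherwise. Using \eqref{eq:mehler}, we split $X_{t_0,t}$ into fewer than fifty pieces. It suffices to bound the probability that any one exceeds $1/50$ in magnitude.

\emph{Degree one, light leaves.} Let $\phi_K$ be the sum of $z_k$ over the light leaves of $K$. Given $M$, this is a sum of $s$ independent random elements of a Hilbert space, one for each group. Its mean over $K$ is $\bar z-g^{-1}\sum_{k\text{ heavy}}z_k$, where $\bar z=g^{-1}\sum_kz_k$. Since $\E[\bar z]^2\le ns/g$, we have $\rho[\bar z]\le\ell^{-2}$ outside a negligible event. By \eqref{eq:budget},
\[
\rho g^{-1}\sum_{k\text{ heavy}}[z_k]\le\ell^3\rho^2g^{-1}\sum_k[z_k]^2\le C\ell^3m\theta\le C\ell^3/H .
\]
The centered summands of $\rho\phi_K$ have norms at most $b=2\ell^{-3}$, and total second moment at most $\sigma^2=Cm\theta\le C/H$. Bernstein's inequality in Hilbert space \cite{Pinelis} states that the norm of such a sum exceeds $x$ with probability at most $2\exp\{-x^2/(2\sigma^2+2bx)\}$. Hence $\rho[\phi_K]\le C\ell^{-2}$ outside a negligible event.

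Now fix $K$. Apply Lemma \ref{lem:summary}(b) with $\psi_j=y_j$, weights $L^{jK}_{u-1}$, $\phi=\phi_K$ and $\Phi=Cs$. This piece is at most $C\sqrt\ell\,\rho[\phi_K]+\rho\xi_j$, and $\E_j\E(\rho\xi_j)^2=\tO(n^2s\theta/p)$. So it is below $1/50$ outside a negligible event.

\emph{Degree one, heavy leaves.} Suppose first that $t-t_0\le T$. Since $[z_k]^2\le\E[\sum_{u\in\mathcal T}z_{uk}^2\mid M]$, Jensen's inequality gives $\E\exp([z_k]^2/4T)\le\sqrt2$. By \eqref{eq:window}, each leaf is heavy with probability at most $\sqrt2\exp(-H/4\ell^6)$. The existence of a heavy leaf is then negligible.

For a general interval, \eqref{eq:budget} shows that, given $M$, the number of heavy leaves in $K$ is a sum of independent indicators with mean at most $C\ell^6m\theta\le1$. It exceeds $\ell$ with negligible probability. For each $i$, fix $j$ and the other leaves, and apply the exchanged form of Lemma \ref{lem:summary}(b), with $\alpha=k_i\in\cG_i$ and $\phi=y_j$. The term of leaf $k_i$ is at most $C\sqrt\ell\,\rho[y_j]+\rho\xi^{(i)}$, where
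\[
\E\Bigl(\sum_i\rho\xi^{(i)}\Bigr)^2=\tO(s^2\rho^2n^2/g)=\tO(n^3/d).
\]
If $j$ is light, the heavy leaves thus contribute at most $C\ell^{-3/2}+1/100$ outside a negligible event. Given $M$, the center $j$ and the leaves $K$ are independent. So the probability that $j$ and some leaf of $K$ are both heavy is at most
\[
\tO(m\rho^2)\cdot\tO(sm\rho^2)=\tO(sm^2\theta^4).
\]

\emph{Truncation of the higher degrees.} For $2\le r\le42$, let $\psi_r(x)$ be $\mathrm{He}_r(x)\one\{|x|\le\ell\}$ minus its Gaussian mean. It is bounded by $B=C\ell^{42}$, and differs from $\mathrm{He}_r$ by $O(e^{-\ell^2/5})$ in $L^2$. Condition (i) gives $\theta^6\le1/n$. Replacing the sum over $r\ge2$ in \eqref{eq:mehler} by $\sum_{r=2}^{42}\theta^{r/2}\psi_r(y_j)\psi_r(V_K)$ therefore leaves a centered remainder of variance $O(n^{-7})$. Its piece has second moment $O(n^{-6})$.

\emph{Degree $r$, for $2\le r\le42$.} If $t-t_0\le T$, this piece is a conditional expectation of a martingale with at most $T$ increments, each bounded by $4\theta B^2$. It is sub-Gaussian with variance proxy $16B^4/H$, and exceeds $1/50$ with negligible probability.

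For a general interval, identify each $\cG_i$ with $\mathbb Z_g$. Simultaneous cyclic shifts partition the possible $K$ into orbits of $g$ pairwise disjoint sets. On each orbit the functions $\psi_r(V_K)$ are $B$-regular. Apply Lemma \ref{lem:summary}(b) twice: once with $K$ fixed and $j$ varying, and once with $j$ fixed and $K$ varying over an orbit. The errors have mean square $\tO(n^2/g)$. Outside a negligible event, the piece is at most
\[
\tO(\theta)\min\bigl\{[\psi_r(V_K)],\,[\psi_r(y_j)]\bigr\}+1/100 .
\]
Lemma \ref{lem:summary}(a) gives $\E_K[\psi_r(V_K)]^2=\tO(sm)$ and $\E_j[\psi_r(y_j)]^2=\tO(m)$. By Markov's inequality and the independence of $j$ and $K$, the first term exceeds $1/100$ with probability at most $\tO(sm\theta^2)\cdot\tO(m\theta^2)$.
\end{proof}

\subsection{Case (ii)}

\paragraph{Limiting the information about the center.}
For a window $\nu$ and a state at its beginning, let $M$ be the state at its end. Under the null, define
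\[
\cI_{j\nu}=\sum_{t\text{ in window }\nu}I(y_{tj};M\mid\F_{t-1},z_t),
\]
where $\F_{t-1}$ now contains only the earlier observations of this window. This is a function of the starting state. Independence of the centers and the chain rule give $\sum_j\cI_{j\nu}\le md$.

For a given $j$, let the \emph{transcript} be the sequence of states at the ends of the windows. We halt it just before any window that would make $\sum_\nu\cI_{j\nu}$ exceed $\ell Rm$. All later entries are a dummy symbol, and all information quantities for later windows are zero. By Markov's inequality, the null probability of halting, averaged over $j$, is at most $3/\ell$. The distance between the laws of the final state is at most this probability plus the distance between the laws of the transcript. It is therefore enough to bound the latter for each fixed $j$.

From now on, $P_K$ denotes the law of the data in one window under $P_{jK}$. We use the same notation for stars with fewer leaves, and write $K_{-i}$ for $K$ without $k_i$. Under a star with leaves $K'$, the variable
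\[
\zeta=\Bigl(y_j-\rho\sum_{k\in K'}z_k\Bigr)\Big/\sqrt{1-|K'|\rho^2}
\]
is standard Gaussian and independent of all leaves. Adding a leaf $k$ has the sole effect of giving $(\zeta,z_k)$ correlation $\rho'=\rho/\sqrt{1-|K'|\rho^2}$. So under $P_{K'}$, the likelihood ratios $dP_{K'+k}/dP_{K'}$ for different $k$ are independent given $(\zeta_t)$, each with conditional mean one. They are uncorrelated, and their variances are at most $(1-\rho'^2)^{-T}-1\le1$.

Given a law $\pi$ for $K$, call $K$ \emph{exposed} if $\pi(k_i\mid K_{-i})>n^3/g$ for some $i$.

\begin{lemma}\label{lem:mix}
Let $\pi'\le\pi$ be a measure supported on unexposed $K$. Then
\[
\Bigl\|\sum_K\pi'(K)(P_K-P_0)\Bigr\|_1\le s\sqrt{n^3/g}=O(n^{-11/4}).
\]
The same holds with $P_{K_{-i}}$ in place of $P_K$, for any fixed $i$.
\end{lemma}

\begin{proof}
Add the leaves one group at a time. At the step for group $i'$, fix $K_{-i'}$. By the preceding orthogonality, the corresponding part of the sum has norm at most $(\sum_k\pi'(K_{-i'},k)^2)^{1/2}$. This is at most $\pi(K_{-i'})\sqrt{n^3/g}$. Sum over $K_{-i'}$ and $i'$, and use $g\ge n^{19/2}/5$.
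\end{proof}

Fix a window and its starting state, and write $\cI=\cI_{j\nu}$. Let $\chi_i(K)$ be the $\chi^2$-divergence of the law of the end state under $P_K$ from its law under $P_{K_{-i}}$.

\begin{lemma}\label{lem:leaf}
There is an absolute constant $C_3$ such that, for every $\pi$ and $i$,
\[
\pi\bigl\{K:\ K\text{ is unexposed and }\chi_i(K)>C_3\ell\rho^2(\cI+s\ell)\bigr\}\le n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\pi'$ be the restriction of $\pi$ to this set, and suppose that its mass $\beta$ exceeds $n^{-2}$. Under $\Q$, draw $K$ from $\pi'/\beta$, draw the window data $W$ from $P_{K_{-i}}$, and let $M$ be the end state. Write $\cV_\Q(X)=\E_\Q(\E_\Q[X\mid K,M])^2$. With $F=dP_K/dP_{K_{-i}}$, we have $\E_\Q\chi_i(K)=\cV_\Q(F-1)$. We will bound this by $C\ell\rho^2(\cI+s\ell)$, which is a contradiction if $C_3>C$. Errors of order $\theta=s\rho^2\ge n^{-1/2}$ are therefore harmless.

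\emph{Simplifying the likelihood ratio.} Write $F=\prod_tf_t$. For $k\in\cG_i$, put $f^\circ_{tk}=1+\rho y_{tj}z_{tk}$, and let $F^\circ_{tk}$ be the product of these factors up to time $t$. Take $k=k_i$ for the moment. Mehler's formula gives
\[
\E_\Q(f_t-f_{tk}^\circ)^2\le\E_\Q(\rho'\zeta-\rho y_j)^2+2\rho'^4\le C\rho^2\theta .
\]
The difference $\Delta_t$ between the two partial products has martingale increments $\Delta_{t-1}(f_t-1)+F^\circ_{t-1,k}(f_t-f^\circ_{tk})$. Thus $\E\Delta_t^2\le(1+C\rho^2)\E\Delta_{t-1}^2+C\rho^2\theta$. At the end of the window, $\E\Delta^2\le CT\rho^2\theta\le C\theta$.

For every $k\in\cG_i$, let $c_{tk}$ be $F^\circ_{t-1,k}$ clipped to $[0,2]$. Put $Z_k=\rho\sum_tc_{tk}y_{tj}z_{tk}$, and let $\bar Z_k$ be $Z_k$ clipped to $[-1,1]$. Under $P_0$, and under each $P_{K_{-i}}$, the sequences $(y_{tj})$ and $(z_{tk})$ are independent and standard Gaussian. Truncate their entries at $\ell$, and apply Azuma's maximal inequality with $T\rho^2\le1/H$. With probability $1-O(d^{-10})$, all partial sums of $Z_k$ lie in $[-1,1]$. On that event no clipping occurs, and $\prod_tf^\circ_{tk}-1=Z_k=\bar Z_k$. These three variables have bounded fourth moments, so they differ by $O(d^{-5})$ in mean square. We conclude that
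\[
\cV_\Q(F-1)\le2\cV_\Q(\bar Z_{k_i})+C\theta .
\]

\emph{Passing to null data.} Let $\Q_0$ give $W$ the law $P_0$, and keep the conditional law of $K$ given $W$ from $\Q$. Lemma \ref{lem:mix} gives $\|\Q-\Q_0\|_1=O(n^{-3/4})$. For $|X|\le1$,
\[
\cV_\Q(X)=\sup\E_\Q(2\varphi X-\varphi^2),
\]
with the supremum over functions $\varphi$ of $(K,M)$ bounded by one. So $\cV_\Q(\bar Z_{k_i})\le\cV_{\Q_0}(\bar Z_{k_i})+C\theta$.

Under both laws, the conditional law of $k_i$ given $(W,K_{-i})$ is $\pi'(\cdot\mid K_{-i})$. Since $\pi'$ is supported on unexposed $K$,
\[
\E_\Q\max_k\pi'(k\mid K_{-i})\le n^3/(g\beta)\le n^5/g .
\]
Hence the event $\mathcal E=\{\max_k\pi'(k\mid K_{-i})\le n^{-2}\}$ has $\Q_0$-probability $1-O(n^{-3/4})$.

\emph{Applying Lemma \ref{lem:summary}.} Under $\Q_0$, use the exchanged form of part (b) with the variable $M'=(M,K_{-i})$, the family $(z_k)_{k\in\cG_i}$, and $\phi=y_j$. It gives
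\[
|\E[Z_k\mid M']|\le C\sqrt\ell\,\rho[y_j]+\rho\xi_k,\qquad
\E[\one_{\mathcal E}\xi_{k_i}^2]\le n^{-2}\sum_k\E\xi_k^2\le C\ell .
\]
Given $M'$, the index $k_i$ is independent of $W$. So $\E[Z_{k_i}\mid K,M]$ is $\E[Z_k\mid M']$ evaluated at $k=k_i$. Also $\sum_k\E(Z_k-\bar Z_k)^2=O(d^{-4})$, and off $\mathcal E$ we may use $|\bar Z_k|\le1$. Therefore
\[
\cV_{\Q_0}(\bar Z_{k_i})\le C\ell\rho^2\bigl(\E[y_j]^2+1\bigr)+C\theta .
\]
Finally, by the entropy inequality in the proof of Lemma \ref{lem:summary}(a) and the chain rule,
\[
\tfrac12\E[y_j]^2\le\sum_tI(y_{tj};M'\mid\F_{t-1},z_t)
=\cI+\sum_tI(y_{tj};K_{-i}\mid M,\F_{t-1},z_t)\le\cI+s\ell .
\]
The last step holds because the entropy of $K_{-i}$ is at most $s\ell$.
\end{proof}

\paragraph{The star is rarely exposed.}
Draw $K$ uniformly and generate the stream from $P_{jK}$. Let $\pi_\nu$ be the posterior law of $K$ given the first $\nu$ entries of the transcript. Let $\nu_*$ be the first $\nu$ at which $K$ is exposed for $\pi_\nu$. Then $\nu_*\ge1$.

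Apply Lemma \ref{lem:leaf} to window $\nu$ with $\pi=\pi_{\nu-1}$, and write $\chi_{i\nu}$ for the divergence in that window. Outside an event of probability $sRn^{-2}$, every $i$ satisfies
\[
\sum_{\nu\le\min\{\nu_*,R\}}\chi_{i\nu}(K)\le C_3\ell^2\rho^2R(m+s)\le4C_3\ell^2/H\le1,
\]
by the halting rule, \eqref{eq:window} and condition (ii).

Let $\Lambda_{i\nu}$ be the likelihood ratio of the first $\nu$ entries under $K$ against $K_{-i}$. Given $K$, the process $\Lambda_{i\nu}/\prod_{\nu'\le\nu}(1+\chi_{i\nu'})$ is a nonnegative martingale with mean one. Outside a further event of probability $3sn^{-3/2}$, we therefore have $\Lambda_{i\nu}\le n^{3/2}$ for all $i$ and all $\nu\le\min\{\nu_*,R\}$.

Suppose instead that the stream is generated from $K_{-i}$. Then $k_i$ is uniform and independent of $K_{-i}$ and the transcript. Fewer than $g/n^3$ values of $k$ satisfy $\pi_\nu(k\mid K_{-i})>n^3/g$, so $k_i$ is among them with probability at most $n^{-3}$. Changing measure back gives
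\[
\Pr\bigl(\pi_\nu(k_i\mid K_{-i})>n^3/g,\ \Lambda_{i\nu}\le n^{3/2}\bigr)\le n^{-3/2}.
\]
Condition (ii) implies $R\le4/(H\theta)\le4s/H$. Adding the three bounds,
\[
\Pr(\nu_*\le R)\le sRn^{-2}+3sn^{-3/2}+sRn^{-3/2}=O(n^{-1/2}).
\]

\paragraph{Conclusion.}
Given the transcript so far, the data in window $\nu$ have law $\sum_K\pi_{\nu-1}(K)P_K$. By Lemma \ref{lem:mix}, its total variation distance from $P_0$ is at most $\pi_{\nu-1}\{\text{exposed}\}+O(n^{-11/4})$. Couple the mixture and the null one window at a time. The distance between the transcripts is at most
\[
R\bigl(\Pr(\nu_*\le R)+O(n^{-11/4})\bigr)=O(1/H).
\]
This proves case (ii). \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:main}}

In both parts of the theorem we find an index $j$ and a mixture of models with a common value $x_j^*\ne0$, under which the law of $\CI_j$ is within $o(1)$ of its law under $P_0$. Honesty then implies that, under $P_0$, the interval contains both $0$ and $x_j^*$ with probability at least $1-2q-o(1)$.

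\subsection{Part (a)}

Suppose that the intervals have length at most $c/\sqrt n$ with probability tending to one. Write $D_j=(a_{tj})_{t\le n}$ and $b=(b_t)_{t\le n}$. Under $P_0$ the columns are independent, so
\[
\sum_jI(D_j;M_n\mid b,\text{seed})\le S=o(d).
\]
Choose $j$ for which this information is $o(1)$. Consider $a\sim N(0,I)$ and $x^*=\beta e_j$, with $\beta=2c/\sqrt n$. Its likelihood ratio $F$ depends only on $(D_j,b)$, and $\E_0F^2=(1-2\beta^2)^{-n/2}=O(1)$. By Pinsker's inequality and truncation of $F$, uniformly over events $E$ determined by the output,
\[
\E_0[F\one_E]=\E_0\bigl[\E_0(F\mid b)\one_E\bigr]+o(1)=P_0(E)+o(1).
\]
The last step holds because $N(0,1+\beta^2)^{\otimes n}$ and $N(0,1)^{\otimes n}$ are $o(1)$ apart. So $|\CI_j|\ge2c/\sqrt n$ with probability at least $1-2q-o(1)$, a contradiction.

\subsection{Part (b)}

Our models will have $s$ leaves and sparsity $s+1$. Replacing $s$ by $s-1$ changes $m^*$ by a factor of at most $16$, so this suffices. Put $\rho=\lambda/s$, so that $\theta=\lambda^2/s$.

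\paragraph{The parameters.}
The reduction below increases the memory to $m'd$ bits, with $m'\le C\ell m$. Put $\Gamma=H^2\lambda^6$ and $u=s^3/n$. The hypothesis forces $m^*>1$, so $m^*=s\min\{1,\sqrt u\}\max\{1,u\}$. If $C_2$ is large, then $m'\le m^*/(2\Gamma^2)$. When $u\ge2\Gamma$, this gives $m'+s\le su/\Gamma$, which is condition (ii) of Proposition \ref{prop:star} for $m'$. When $u<2\Gamma$, it gives $m'\le s\min\{1,\sqrt u\}/\Gamma$, which implies condition (i). In particular, $\theta\to0$.

\paragraph{The regression models.}
Among the $d$ covariates, choose $p=\lfloor d/2\rfloor$ centers and $s$ groups of $2g$ leaves, where $g=\lfloor d/(4s)\rfloor$. Let $K$ contain one uniformly chosen leaf from each group. Put $\beta=1/(20\sqrt{n\ell})$, and let
\[
b\sim N(0,v),\qquad a\mid b\sim N(\beta b\one_K,\Sigma_{jK}),\qquad v^{-1}=1-\frac{s\beta^2}{1-\theta}.
\]
Direct multiplication verifies that
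\[
\Sigma_{jK}^{-1}=I-e_je_j^\top+\frac{(e_j-\rho\one_K)(e_j-\rho\one_K)^\top}{1-\theta},\qquad
\Sigma_{jK}^{-1}\one_K=\frac{\one_K-\lambda e_j}{1-\theta}.
\]
From the joint precision matrix of $(a,b)$ we read off that $b\mid a\sim N(a^\top x^*,1)$, with
\[
x^*=\frac{\beta(\one_K-\lambda e_j)}{1-\theta},\qquad\Omega=\Sigma_{jK}^{-1}-x^*x^{*\top}.
\]
Thus $\|x^*\|_1=o(1)$ and $\|A-I\|=o(1)$. The vector $x^*$ and each row of $\Omega$ have at most $s+1$ nonzero entries. Each row has $\ell_1$-norm at most $(1+\lambda)/(1-\theta)+o(1)\le3\lambda$. So these models belong to the class. Moreover, $x_j^*$ does not depend on $K$, and $|x_j^*|\ge\beta\lambda$. It remains to show that, on average over $j$, the algorithm cannot distinguish their mixture over $K$ from $P_0$.

\paragraph{Removing the response.}
Since $\sqrt n\,(v-1)\to0$, we may draw $(b_t)_{t\le n}$ from $N(0,I)$ under every hypothesis, at a cost $o(1)$ in total variation. We may also assume that $\sum_{t\le n}b_t^2\le3n$. Condition on these values. Append an auxiliary observation, with $b_{n+1}=\sqrt n$ and $a_{n+1}$ drawn from its conditional law. Define
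\[
B_t^2=\sum_{i=t}^{n+1}b_i^2,\qquad Y_t=\frac1{B_t}\sum_{i=t}^{n+1}b_ia_i,\qquad
w_t=\frac{B_{t+1}a_t-b_tY_{t+1}}{B_t}.
\]
The pair $(Y_t,w_t)$ is a rotation of $(Y_{t+1},a_t)$. Hence $Y_1,w_1,\dots,w_n$ are independent, with
\[
w_t\sim N(0,\Sigma_{jK}),\qquad Y_1\sim N(\mu\one_K,\Sigma_{jK}),\qquad \mu=\beta B_1\le\frac1{10\sqrt\ell}.
\]
Under $P_0$ they are all standard Gaussian. The covariates can be recovered sequentially from
\begin{equation}\label{eq:bridge}
a_t=\frac{b_t}{B_t^2}\Bigl(B_1Y_1-\sum_{i<t}b_ia_i\Bigr)+\frac{B_{t+1}}{B_t}\,w_t .
\end{equation}

So an algorithm with $(b_t)$ and $Y_1$ built into its update maps can read the stream $(w_t)$ and feed $(a_t,b_t)$ to the regression algorithm. To store the running sum in $O(d\ell)$ bits, it clips each coordinate of $b_ia_i$ to $[-d,d]$ and rounds it to a multiple of $d^{-2}$. Under the exact law, clipping has probability $o(1)$. In its absence, rounding shifts the conditional mean in \eqref{eq:bridge} by at most $nd^{-3/2}$ in Euclidean norm. The conditional covariance is at least $I/8$. The total variation cost over all $n$ steps is therefore $O(n^2d^{-3/2})+o(1)=o(1)$.

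\paragraph{Removing the dependence of $Y_1$ on the star.}
Replace the law of $Y_1$ by $N(\mu\one_K,I)$, at a cost $O(\sqrt\theta)$. After mixing over $K$, its $\chi^2$-divergence from $N(0,I)$ is
\[
\Bigl(1+\frac{e^{\mu^2}-1}{2g}\Bigr)^s-1=o(1).
\]
At a further cost $o(1)$, we may therefore draw $Y_1\sim N(0,I)$ first, and then draw $K$ from its posterior law. Under that law the leaves are independent, and leaf $k$ has probability proportional to $\exp(\mu Y_{1k})$ within its group.

With probability $1-o(1)$ we have $\|Y_1\|_\infty\le2\sqrt\ell$. The weights within a group then differ by a factor of at most $e^{0.4}<2$, so each probability is at most $1/g$. Any such distribution is a mixture of uniform distributions on sets of size $g$, because those are the extreme points of the constraint set (see also \cite{ChorG}). Draw one such set in each group.

We have now drawn $(b_t)$, $Y_1$ and the $s$ sets from a law that is the same under every hypothesis. Condition on them, on the random seed, and on the coordinates of the $w_t$ that are neither centers nor members of the sets. What remains is a deterministic algorithm with $m'd$ bits for the hidden star problem, with $K$ uniform. Proposition \ref{prop:star} applies uniformly over these algorithms. Averaging over the conditioning completes the proof. \qed

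\subsection{Proof of Corollary \ref{cor:main}}

Theorem \ref{thm:upper} gives the first assertion. For the second, pass to a subsequence on which one of two cases holds. If $m^*\le\ell^{C-1}$, the memory is at most $d/\ell$, and Theorem \ref{thm:lower}(a) applies. Otherwise take $m=m^*/\ell^{C-1}\ge1$ and $\lambda=\ell/3$ in Theorem \ref{thm:lower}(b). Its hypothesis holds for $C\ge C_2+13$, and $3\lambda\le\kappa$. Some interval then has length at least $\sqrt{\ell/n}/60$ with probability at least $1-2q-o(1)$, so the intervals are not root-$n$. \qed

\end{document}
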